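# The Completeness of Diagonalization for Unstable Identification Is Equivalent to the Axiom of Determinacy

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One shows that an inductive problem is solvable by describing a scientist. One usually shows that it is unsolvable by describing a *demon*, who watches the scientist's conjectures and chooses the data so as to defeat them. Kelly [10] characterized the solvable problems over arbitrary sets of data presentations, and asked whether the second technique is complete. For the detection of a Borel hypothesis over Borel background knowledge, a theorem of Kechris, Louveau and Woodin [9] implies that it is.

Kelly's treatment of identification has an unusual feature: hypotheses may overlap without being equivalent. This opens a gap between two standards of success. A *stable* scientist must settle on one adequate hypothesis. An *unstable*, or behaviourally correct, scientist need only be adequate from some time on [1, 4, 11]. When inequivalent hypotheses are disjoint, the difference matters only to computers. When they overlap, it matters to every scientist. It is natural to ask whether Kelly's program, which concerns the first standard, extends to the second.

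We show that the extension would contain the whole theory of infinite games on the natural numbers. Every such game can be turned into an unstable identification problem with no background knowledge. An oracle computes a successful scientist just in case it computes a winning strategy for the first player, and computes a demon just in case it computes a winning strategy for the second. This construction and two variants yield the following results on unstable identification.

1. Over ZF, the statement that every unsolvable problem has a demon is equivalent to the Axiom of Determinacy (AD). This remains so if only the background knowledge varies and the task is fixed: *name an outcome that occurs infinitely often*.
2. Without background knowledge, the equivalence holds level by level in the Borel hierarchy, beginning with $\Sigma_4$ games. Second-order arithmetic proves completeness for $\Pi_2$ hypotheses. It does not prove completeness for differences of two $\Sigma_2$ hypotheses.
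3. Without background knowledge, and for each $n\ge2$, solvability of $\Pi^0_n$ problems is exactly as hard as deciding whether the first player wins a $\Sigma^0_{n+1}$ game.

For stable identification without background knowledge, by contrast, completeness holds for all hypotheses whatever, and solvability is $\Pi^1_1$ at every arithmetical level.

The closest earlier work is that of Juhl [8]. For the inductive games he considers, he obtains undetermined examples from choice and the continuum hypothesis, and derives completeness from AD, indeed from Wadge determinacy. Our results go in the converse direction. Their strength exceeds that of Wadge games in the Borel case, since Borel Wadge determinacy is provable in second-order arithmetic [12]. More recently, Rossegger, Slaman and Steifer [17] proved that the two standards coincide for learning equivalence relations, and that uniform learnability of Borel equivalence relations is $\Pi^1_1$-complete. With overlapping hypotheses, we find a strictly increasing hierarchy above $\Pi^1_1$.

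The difficulty is that an unstable scientist has no commitments. Each conjecture is judged against the data alone, so he may retract a move or try many moves at once. We let the data carry a record of his conjectures, and penalize incoherence in the record. The demon may falsify the record, so the penalties must be placed where a coherent scientist meets only finitely many of them. Strategies are then recovered by locking arguments in the manner of Blum and Blum [3].

## 2. Scientists, Demons, and Stable Identification

A *data presentation* is a sequence $t\in\omega^\omega$, and $t[n]$ is its initial segment of length $n$. A *problem* is a pair $(R,K)$, where $K\subseteq\omega^\omega$, $R\subseteq\omega^\omega\times\omega$, and each $t\in K$ satisfies $R(t,i)$ for some $i$. We then say that $i$ is *adequate* for $t$, and we call the sets $R_i=\{t:R(t,i)\}$ the *hypotheses*. A *scientist* is a map $\phi:\omega^*\to\omega$. Define:

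> $\phi$ *stably identifies* $R$ over $K$ $\iff$ for each $t\in K$, $\phi(t[n])$ converges to some $i$ with $R(t,i)$.
>
> $\phi$ *solves* (unstably identifies) $(R,K)$ $\iff$ for each $t\in K$, $R(t,\phi(t[n]))$ holds for all but finitely many $n$.

Following [8, 11], we take demons to be strategies. A map $\delta$ answers a sequence of conjectures $h_0,h_1,\dots$ with the presentation $t_n=\delta(h_0,\dots,h_n)$. An *error* is a stage $n$ such that $\neg R(t,h_n)$.

> $\delta$ is a *demon* for $(R,K)$ $\iff$ for every sequence of conjectures, $t\in K$ and there are infinitely many errors.
>
> $(R,K)$ is *determined* $\iff$ it is solvable or has a demon.

In the game $G(W)$, player I chooses $m_0$, player II replies $a_0$, and so on. Player I wins if $(m_0,a_0,m_1,a_1,\dots)\in W\subseteq\omega^\omega$. AD says that in each such game someone has a winning strategy.

As in [10], superscript $B$ marks Borel classes and superscript $0$ marks arithmetical classes. Let $\Gamma^B_\xi$ consist of the intersections of a $\Pi^B_2$ set with a $\Sigma^B_\xi$ set, and define $\Gamma^0_n$ likewise. So $\Gamma^B_2$ consists of the differences of two $\Sigma^B_2$ sets, $\Gamma^B_\xi=\Sigma^B_\xi$ for $\xi\geq3$, and $\Gamma^B_\xi\subseteq\Pi^B_{\xi+1}$. Reading off the definition of success gives the upper bound.

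**Fact 2.1:** The solutions and the demons of $(R,K)$ correspond to the winning strategies for I and II in the game with payoff
$$t\notin K\ \text{ or }\ \exists m\,\forall n\ge m\ R(t,h_n).$$
If $K=\omega^\omega$ and the hypotheses are $\Pi^B_{\xi+1}$, this payoff is $\Sigma^B_{\xi+2}$. The arithmetical analogue holds uniformly.

For comparison, we record what happens in the stable case. The argument is standard; compare [18].

**Proposition 2.2:** For every problem $(R,\omega^\omega)$, exactly one of the following holds.

(a) $R$ is stably identifiable over $\omega^\omega$.

(b) There is a nonempty countable $D\subseteq\omega^\omega$ such that each $D-R_i$ is dense in $D$.

In case (b), a single strategy prevents every scientist from converging to an adequate hypothesis.

*Proof:* Call a set *small* if it is a countable union of closed sets, each contained in a hypothesis. If $\omega^\omega$ is small, use Kelly's pointer method: conjecture the hypothesis attached to the first of these closed sets that is consistent with the data. This gives (a).

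Otherwise, let $F$ be the complement of the union of the small basic open sets. Then $F$ is closed and nonempty. If a basic open set $B$ meets $F$, then $B\cap F\not\subseteq R_i$, for otherwise $B$ would be small. Choosing a point of $(B\cap F)-R_i$ for each such $B$ and each $i$ gives (b).

Given (b), present a member of $D$ that extends the data so far and lies outside the current conjecture. Switch to another only when the conjecture changes. If the conjectures converge, their limit is inadequate. ■

Only countable choice was used. For arithmetical $R$, condition (b) is $\Sigma^1_1$, so stable identifiability is $\Pi^1_1$. The pointer method also shows that every problem with $\Sigma^B_2$ hypotheses is stably identifiable.

**Example (Recurrence):** Let $\mathrm{Rec}(t,i)$ say that $i$ occurs infinitely often in $t$. These hypotheses are $\Pi^0_2$, and $\mathrm{Rec}_1$ is Kelly's rendering of Kant's hypothesis of infinite divisibility. Over $K=2^\omega$, no scientist identifies Rec stably, since the data can always differ from the current conjecture. But the scientist who repeats the last datum solves the problem.

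## 3. Presentations that Record Conjectures

All three constructions use the same apparatus. Fix a set $A$ of *replies*, either $\omega$ or $\omega\cup\{*\}$. A *node* is a nonempty finite sequence of natural numbers. Its length is $|p|$ and its last entry is $\mathrm{last}(p)$. Prefixes and extensions need not be proper. By recursive coding, conjectures are nodes, and data are pairs $(p,a)$ consisting of a node and a reply.

The datum $(p,a)$ *records* $p$ *with reply* $a$ if $p$ is longer than every node recorded earlier. Let $S_t$ be the set of nodes recorded by $t$. If $p_0\subset p_1\subset\cdots$ is a finite or infinite chain of recorded nodes with replies $a_0,a_1,\dots$, its *play* is
$$(\mathrm{last}(p_0),a_0,\mathrm{last}(p_1),a_1,\dots).$$

A *marking* assigns to each $t$ a set $M_t\subseteq S_t$. It determines $R$ by
$$\neg R(t,p)\iff p\in M_t,\ \text{ or } S_t\text{ is finite and }|p|\le\max\{|q|:q\in S_t\}.$$
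The second disjunct is $\Sigma^0_2$. Every $t$ has an adequate hypothesis, namely any sufficiently long unrecorded node.

A presentation *echoes* the conjectures $h_n$ if each $t_n$ has the form $(h_n,a)$.

**Lemma 3.1:** Suppose $t$ echoes the conjectures. If $S_t$ is finite or $M_t$ is infinite, there are infinitely many errors.

*Proof:* In the first case, no conjecture is longer than the longest recorded node, so every stage is an error. In the second, each marked node was conjectured. ■

Suppose $\phi$ makes finitely many errors on each $t$ with $S_t$ finite. Echo $\phi$, using the dummy reply $0$ whenever its conjecture is too short to be recorded. By the lemma, a recordable conjecture always arrives. For a finite sequence $\alpha$ of replies, let $\pi(\alpha)$ be the next recordable conjecture after the first $|\alpha|$ recorded nodes have received the replies $\alpha$. The map $\pi$ is total and recursive in $\phi$.

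Say that $\alpha$ *records* the nodes $\pi(\alpha[j])$ for $j<|\alpha|$. Each $x\in A^\omega$ determines a presentation $t^x$ that echoes $\phi$ and records infinitely many nodes.

A node $u$ is *abandoned at* $\alpha$ if no $\pi(\gamma)$ with $\gamma\supseteq\alpha$ extends $u$. If $u$ is not abandoned, we can *advance to* $u$. That is, we search for $\gamma\supseteq\alpha$ with $\pi(\gamma)\supseteq u$, and cut $\gamma$ back to its shortest prefix that extends $\alpha$ and has this property. No extension of $u$ is then recorded between $\alpha$ and $\gamma$.

Next we describe the coherent scientists. A *chain method* starts with a conjecture of length one, and changes its conjecture exactly when a node is recorded. If $q$ is recorded while $h$ is current, the new conjecture $h'$ satisfies
$$h\subset h',\qquad |h'|=|q|+1,\qquad q\subset h'\text{ only if }q=h.$$
The current conjecture is always one entry longer than the longest recorded node, so $|q|\ge|h|$. If $|q|=|h|$, the last condition is automatic. If $|q|>|h|$, we meet it by making the first new entry differ from the corresponding entry of $q$, and padding with zeros. In both cases *the last entry of $h'$ may be chosen freely*.

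**Lemma 3.2:** Suppose a chain method makes infinitely many errors on $t$. Then the union of its conjectures is an infinite sequence $y$ with infinitely many marked prefixes. The recorded prefixes of $y$ are exactly the conjectures that were recorded while current.

*Proof:* If $S_t$ were finite, the final conjecture would be longer than every recorded node, and hence adequate. So $S_t$ is infinite, each conjecture is held for a finite time, and infinitely many of them are marked. The last claim follows from the conditions on $h'$. ■

## 4. Simulating Games without Background Knowledge

**Theorem 4.1, Simulation of Arbitrary Games:** For every $W\subseteq\omega^\omega$ there is a problem $(R,\omega^\omega)$ such that, for every oracle $X$:

(a) $X$ computes a solution $\iff$ $X$ computes a winning strategy for I in $G(W)$.

(b) $X$ computes a demon $\iff$ $X$ computes a winning strategy for II in $G(W)$.

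If $W\in\Sigma^B_{\xi+2}$ with $2\le\xi<\omega_1$, the hypotheses can be taken in $\Gamma^B_\xi$. If $W\in\Sigma^0_{n+2}$ with $n\ge2$, then $R$ can be taken in $\Gamma^0_n$, uniformly in an index for $W$. If $W$ is analytic, $R$ can be taken analytic.

Let $A=\omega\cup\{*\}$, and read the reply $*$ as a demand to restart the game. Let $L$ be the set of infinite plays in which $*$ occurs finitely often and the part after the last $*$ lies outside $W$. If there is no $*$, this part is the whole play. If $W\in\Sigma^B_{\xi+2}$, then $L\in\Pi^B_{\xi+2}$.

We need sets $D_k$ such that
$$z\in L\iff z\in D_k\text{ for infinitely many }k.$$
In general, take $D_k=L$. For the Borel and arithmetical bounds, use the following familiar normal form.

**Lemma 4.2:** If $L\in\Pi^B_{\xi+2}$, the $D_k$ can be taken in $\Pi^B_\xi$. The arithmetical analogue holds uniformly.

*Proof:* Write $L=\bigcap_jU_j$ with $U_j\in\Sigma^B_{\xi+1}$ decreasing, and write $U_j=\bigcup_iF_i$ with $F_i\in\Pi^B_\xi$. The complement of $\bigcup_{i'<i}F_{i'}$ is $\Sigma^B_\xi$, and so is a countable disjoint union of $\Delta^B_\xi$ sets. Intersecting these with $F_i$, for each $i$, partitions $U_j$ into $\Pi^B_\xi$ pieces. Let the $D_k$ list the pieces for all $j$. A point lies in infinitely many pieces just in case it lies in infinitely many $U_j$. ■

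A recorded node is a *leaf* if it has no proper recorded extension. It is *linear* if its recorded extensions are pairwise comparable. If $p$ is linear and has infinitely many recorded extensions, the recorded nodes comparable with $p$ form an infinite chain, the *thread* of $p$. Every recorded extension of $p$ has the same thread. Mark nodes by three rules.

**(M1)** Mark every leaf.

**(M2)** Suppose $S_t$ is infinite and has finitely many leaves. Let $b_0$ be the first node recorded after all the leaves. If $b_i$ is linear, stop. Otherwise let $(c_i,b_{i+1})$ be the first incomparable pair of recorded extensions of $b_i$ to appear, breaking ties by code. Mark all the $c_i$.

**(M3)** Mark $p$ if it has a thread whose play lies in $D_k$, where $k$ is the number of recorded proper prefixes of $p$.

The leaves are pairwise incomparable. So are the $c_i$, since all later ones extend $b_{i+1}$.

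**Lemma 4.3:**

(a) If $S_t$ is infinite and $M_t$ is finite, then $t$ has a thread, and no thread has its play in $L$.

(b) If $y\in\omega^\omega$ has infinitely many marked prefixes, then its recorded prefixes form a thread whose play is in $L$.

*Proof:* (a) There are finitely many leaves, and the process in (M2) stops at a linear $b_i$. No extension of $b_i$ is a leaf, so $b_i$ has a thread. A thread with its play in $L$ would receive infinitely many marks from (M3).

(b) Rules (M1) and (M2) each mark at most one prefix of $y$, so (M3) marks infinitely many. Let $p$ be one of them. Each recorded extension of $p$ is comparable with arbitrarily long prefixes of $y$, and so is itself a prefix of $y$. Hence the thread of $p$ consists of the recorded prefixes of $y$. Its play lies in infinitely many $D_k$. ■

*Proof of Theorem 4.1:*

*Complexity.* Being a leaf is $\Delta^0_2$. Let $p_0,p_1,\dots$ be the recorded nodes in order. Rule (M2) marks $p$ just in case, for some $j<|p|$:

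- each $p_i$ with $i\ge j$ exists and is not a leaf;
- $j=0$ or $p_{j-1}$ is a leaf; and
- the process started at $p_j$ produces $p$ as some $c_i$.

These conditions are $\Pi^0_2$, $\Delta^0_2$ and $\Sigma^0_1$, respectively. The set of $t$ in which $p$ has a thread is $\Pi^0_2$, and on this set both $k$ and the play of the thread are uniformly recursive in $t$. So if the $D_k$ are $\Pi^B_\xi$ with $\xi\ge2$, then "$p\in M_t$" is $\Pi^B_\xi$, and $R_p\in\Gamma^B_\xi$. The arithmetical calculation is the same. If $W$ is analytic and $D_k=L$, then "$p\in M_t$" is coanalytic.

*From player I to a scientist.* Let I follow a winning strategy, starting afresh after each $*$. No resulting play lies in $L$. Use the chain method that ends each new conjecture with I's move at the position given by the play of that conjecture's recorded prefixes. If it made infinitely many errors, Lemmas 3.2 and 4.3(b) would give a play in $L$ that follows I's strategy. So it solves the problem.

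*From player II to a demon.* Echo the conjectures. When $p$ is to be recorded, take the play of its recorded proper prefixes, append $\mathrm{last}(p)$, and reply as II's winning strategy directs. Every thread then has its play in $L$. By Lemma 4.3(a), either $S_t$ is finite or $M_t$ is infinite. Apply Lemma 3.1.

*From a demon to player II.* Given moves $m_0,m_1,\dots$ by I, run the demon against the chain method that uses last entry $m_j$ as long as exactly $j$ of its conjectures have been recorded while current. Answer $m_j$ with the reply attached to the next conjecture so recorded. There must be one, since otherwise the run would continue forever and Lemma 3.2 would show that it contains finitely many errors.

By Lemmas 3.2 and 4.3(b), every play following this strategy is in $L$. In particular, none contains infinitely many $*$. So some position that follows the strategy, and is either empty or ends in $*$, has no continuation in which the strategy plays another $*$. From that position on, the strategy wins $G(W)$ for II. It is recursive in the demon.

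*From a scientist to player I.* Let $\phi$ solve the problem, and form $\pi$. By Lemmas 3.1 and 4.3(a), each $t^x$ has a thread, and none of its threads has its play in $L$.

We claim that there are $\alpha$ and a node $u$ recorded by $\alpha$ such that

(†) for every $\beta\supseteq\alpha$, the extensions of $u$ recorded by $\beta$ are pairwise comparable, and $u$ is not abandoned at $\beta$.

If not, build $x$ in steps. At step $j$, extend until the $j$th recorded node exists, and then until that node either has incomparable recorded extensions or is abandoned. Then $t^x$ has no thread, a contradiction.

Fix $\alpha$ and $u$ as in (†). Player I privately advances from $\alpha$ to $u$ and gives the reply $*$. Thereafter he repeats the following step. He advances to $u$, reaching some $\gamma$, and plays $\mathrm{last}(\pi(\gamma))$ in the real game. He then appends II's real reply to $\gamma$. By (†), each search terminates, so this strategy is recursive in $\phi$.

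A real play determines some $x$. In $t^x$ the node $u$ has a thread, by (†). The part of that thread's play after its last $*$ is the real play. Since the thread's play is not in $L$, the real play is in $W$. ■

## 5. Simulating Games with $\Pi_2$ Hypotheses

Problems with $\Sigma^B_2$ hypotheses are always solvable, while Theorem 4.1 begins with differences of such hypotheses. We now treat $\Pi^B_2$ hypotheses, first without background knowledge and then with it. Throughout this section, $A=\omega$.

**Theorem 5.1, Simulation of $\Sigma_3$ Games:** For each $W\in\Sigma^B_3$ there is a problem $(R,\omega^\omega)$ with $\Pi^B_2$ hypotheses that is solvable if I wins $G(W)$ and has a demon if II wins $G(W)$. If $W\in\Sigma^0_3$, then $R\in\Pi^0_2$, uniformly.

*Proof:* Choose $Q$, recursive in the arithmetical case, such that
$$z\in W\iff\exists j\ \big[\,Q(j,z[2n])\text{ for infinitely many }n\,\big].$$
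Call a recorded node $p$ *$k$-good* if $Q(j,s)$ holds for some $j\le k$, where $s$ is the play of the recorded prefixes of $p$, including $p$. Let $q_k$ be the first recorded node of length greater than $k$ with no $k$-good proper extension, if there is one. Mark all the $q_k$.

The statement $p=q_k$ is a conjunction of a $\Sigma_1$ and a $\Pi_1$ condition relative to $Q$, and it implies $k<|p|$. So $R$ has the required complexity.

Suppose I wins, and use the chain method that follows his strategy, as in Theorem 4.1. If it makes infinitely many errors, take $y$ from Lemma 3.2. The play of the recorded prefixes of $y$ is in $W$, so infinitely many of these prefixes are $j$-good for some fixed $j$. Then no $q_k$ with $k\ge j$ is a prefix of $y$. This leaves finitely many marked prefixes, a contradiction.

Suppose II wins, and echo the conjectures using her replies, as in Theorem 4.1. Suppose $S_t$ is infinite and $q_k$ does not exist. Then there is an infinite chain of $k$-good nodes. The recorded prefixes of its union give a play in $W$ that follows II's strategy, which is impossible. So if $S_t$ is infinite, every $q_k$ exists and $M_t$ is infinite. Apply Lemma 3.1. ■

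Since $\Sigma^B_3$ games are determined [5], this problem is solvable *exactly* when I wins.

**Theorem 5.2, Simulation by Background Knowledge:** For every $W\subseteq\omega^\omega$ there is a problem $(\mathrm{Rec},K)$ such that:

(a) it is solvable $\iff$ I has a winning strategy in $G(W)$;

(b) it has a demon $\iff$ II has a winning strategy in $G(W)$.

If $W$ is Borel, so is $K$.

*Proof:* We first use a different fixed $\Pi^0_2$ relation, and pass to Rec at the end. The marking resembles initialization in a priority argument, and also the backtracking games of [2].

A node is *live* from the time it is recorded until it is *cancelled*. When $r$ is recorded, cancel each live $w$ for which $r$ has a live prefix $c$ with $|c|<|w|$ and $c\not\subseteq w$. The following are immediate.

**(C1)** When a node is cancelled, so are its live extensions.

**(C2)** Recording $r$ cancels no prefix of $r$. If $c$ is a live prefix of $r$, then just afterwards every live node longer than $c$ extends $c$.

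A recorded node is *permanent* if it is never cancelled. Mark the permanent nodes. The resulting $R$ is $\Pi^0_2$ and does not depend on $W$.

The *trunk* of $t$ is the set of permanent nodes with infinitely many recorded extensions. By (C2), it is a chain. By (C1), the live proper prefixes of a trunk node, at the time it is recorded, are exactly its predecessors in the trunk. Let
$$K_0=\{t:\text{the trunk of }t\text{ is finite, or its play is not in }W\}.$$
The trunk is arithmetical in $t$, so $K_0$ is Borel if $W$ is. We prove (a) and (b) for $(R,K_0)$.

*From player I to a scientist.* Use the chain method that ends each new conjecture with I's move at the position given by that conjecture's *live* prefixes. Suppose it makes infinitely many errors on $t$. By Lemma 3.2, the trunk is infinite and consists of the permanent prefixes of $y$. Its play follows I's strategy, so $t\notin K_0$.

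*From player II to a demon.* Echo the conjectures. Reply to a newly recorded $p$ by applying II's strategy to the play of its live proper prefixes followed by $\mathrm{last}(p)$. Then $t\in K_0$. By Lemma 3.1, it remains to show that $M_t$ is infinite if $S_t$ is.

Suppose $S_t$ is infinite and $M_t$ is finite. Let $u$ be the longest trunk node, or the empty sequence if there is none. Choose a time $N$ by which all permanent nodes, and all recorded extensions of permanent nodes outside the trunk, have appeared. Some extension of $u$ is recorded after $N$ and is later cancelled.

Let $w$ be the shortest extension of $u$ cancelled after $N$, and let $r$ and $c$ witness its cancellation. Since $c$ is not a prefix of $w$, it is not a prefix of $u$, and so is not in the trunk. As its extension $r$ is recorded after $N$, the node $c$ is not permanent. So it too is cancelled after $N$. If $|c|<|u|$, then $r$ would have cancelled $u$. Hence $|c|>|u|$, and $c$ extends $u$ by (C2), applied when $w$ was recorded. This contradicts the minimality of $w$.

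*From a demon to player II.* Player II keeps a finite run of the demon against a chain method, stopped where the last entry of a new conjecture is to be chosen. *Continuations* of the run may choose last entries arbitrarily. She maintains that the live prefixes $u_0,\dots,u_{j-1}$ of this conjecture give the real play so far, and that no continuation cancels any of them.

Let I play $m_j$. We claim that some finite continuation ends by recording a current conjecture $u_j$ such that:

- its last entry is $m_j$;
- its live proper prefixes are exactly $u_0,\dots,u_{j-1}$; and
- no further continuation cancels it.

Suppose not. Use last entry $m_j$ whenever the live prefixes of the new conjecture are just $u_0,\dots,u_{j-1}$. Each time such a conjecture is recorded, follow a finite continuation up to its cancellation. By (C1), the live prefixes are then again $u_0,\dots,u_{j-1}$. In the resulting infinite run only $j$ conjectures are permanent. By Lemma 3.2 there are finitely many errors, contrary to the definition of a demon.

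Player II takes the first continuation as claimed, and plays the reply attached to $u_j$. In the limit the $u_j$ form the trunk. The demon stays in $K_0$, so the real play is not in $W$.

*From a scientist to player I.* Every $t$ with $S_t$ finite is in $K_0$, so we may form $\pi$ from a solution $\phi$. Call $\beta$ a *visit to* $u$ if the last node it records extends $u$. Every $\beta$ counts as a visit to the empty sequence. Player I keeps a pair $(\alpha,u)$, both initially empty, such that:

(i) $u$ is empty or live at $\alpha$, and its live prefixes give the real play so far;

(ii) every node live at $\alpha$ is either a prefix of $u$ or abandoned at $\alpha$;

(iii) $\alpha$ is a visit to $u$, and $u$ is not abandoned at any visit $\beta\supseteq\alpha$ to $u$.

Cancelling $u$ would require extending a shorter live node that is not a prefix of $u$. So by (ii), no continuation cancels $u$.

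By (iii), he can advance to $u$, reaching some $\gamma$. Put $v=\pi(\gamma)$. Recording $v$ cancels all surviving nodes recorded between $\alpha$ and $\gamma$, by (C2). Every other live node is then a prefix of $u$ or abandoned at $\alpha$. Hence the live proper prefixes of $v$ are the live prefixes of $u$, and no continuation cancels $v$.

*Case 1:* $v$ is abandoned at some visit $\beta\supsetneq\gamma$ to $v$. Player I takes the first such $\beta$, passes to $(\beta,u)$, and repeats the step without making a real move. At $\beta$, every live node longer than $v$ extends $v$, by (C2), and so is abandoned. Thus (i)–(iii) persist.

*Case 2:* Otherwise. He plays $\mathrm{last}(v)$, receives a reply $a$, and passes to $(\gamma^\frown a,v)$. Conditions (i) and (ii) were checked above, and (iii) is the case assumption.

Suppose Case 1 repeated forever, with limit $x$. Each $v$ encountered would be permanent, so $\phi$ would make infinitely many errors on $t^x$. By (ii), the trunk would contain only prefixes of $u$, so $t^x\in K_0$. This is impossible. Hence I always moves.

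A complete real play is the play of the infinite trunk of some $t^x$. By Lemma 3.1, $\phi$ makes infinitely many errors there. So $t^x\notin K_0$, and the play is in $W$.

*Passing to* Rec. Choose a recursive $Q$ such that $R(t,i)$ holds just in case $Q(i,t[n])$ holds for infinitely many $n$. Let $e(t)$ be a concatenation of blocks. Block $n$ consists of the odd number $2\langle n,t_n\rangle+1$, followed in increasing order by those $2i$ with $i\le n$ and $Q(i,t[n+1])$.

No odd number occurs infinitely often in $e(t)$, and $2i$ does so just in case $R(t,i)$. Put $K=e[K_0]$. Since $e$ is a homeomorphism onto a closed set, $K$ is Borel if $K_0$ is.

A solution of $(R,K_0)$ yields one of $(\mathrm{Rec},K)$ by decoding the odd entries and doubling the conjectures. In the other direction, read the conjecture $g$ made at the end of each block and use $\lfloor g/2\rfloor$.

A demon for $(R,K_0)$ yields one for $(\mathrm{Rec},K)$: before each block, feed it $\lfloor g/2\rfloor$ for the current conjecture $g$, and emit the block for its answer. In the other direction, answer a conjecture $i$ by feeding $2i$ to the demon for $(\mathrm{Rec},K)$ until it emits its next odd number, and decode that number. The wait is finite because this demon stays in $K$. Each conjecture is fed finitely often, so infinitely many errors remain. ■

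## 6. Applications of the Theorems

**Corollary 6.1, Completeness of Diagonalization:** In ZF, the following are equivalent.

(a) AD.

(b) Every problem is determined.

(c) Every problem $(R,\omega^\omega)$ is determined.

(d) Every problem $(\mathrm{Rec},K)$ is determined.

*Proof:* By Fact 2.1, (a) implies (b), which implies (c) and (d). Theorem 4.1, with $D_k=L$, shows that (c) implies (a). Theorem 5.2 shows that (d) implies (a). All selections in those proofs are from sets of finite objects coded by natural numbers, so no choice is needed. ■

**Corollary 6.2, Completeness Level by Level:** For $2\le\xi<\omega_1$, the following are equivalent.

(a) Every $\Sigma^B_{\xi+2}$ game is determined.

(b) Every problem $(R,\omega^\omega)$ with $\Pi^B_{\xi+1}$ hypotheses is determined.

(c) Every problem $(R,\omega^\omega)$ with $\Gamma^B_\xi$ hypotheses is determined.

For each finite $\xi\geq2$, the equivalence is provable in second-order arithmetic.

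*Proof:* Use Fact 2.1, the inclusion $\Gamma^B_\xi\subseteq\Pi^B_{\xi+1}$, and Theorem 4.1. No determinacy is assumed in these arguments. For finite $\xi$, every set, presentation and strategy they construct is arithmetical in the given parameters. ■

ZFC proves all three statements, by Borel determinacy [14]. The equivalence locates the axioms that they require.

**Example (Second-Order Arithmetic):** Second-order arithmetic proves $\Sigma^B_3$ determinacy, but not $\Sigma^B_4$ determinacy. The latter fact is Martin's sharpening of a theorem of Friedman; see [15] for both. So second-order arithmetic proves that every unsolvable problem over $\omega^\omega$ with $\Pi^B_2$ hypotheses has a demon. It cannot prove this for $\Gamma^B_2$ hypotheses. In Kelly's terms, provability is lost once a hypothesis may be the conjunction of a semi-detectable claim with the negation of another.

**Example (Zermelo Set Theory):** Zermelo set theory does not prove Borel determinacy [6]. By Theorem 5.2, it does not prove that the task of naming a recurrent outcome has a scientist or a demon over every Borel set of presentations in which some outcome recurs.

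**Example (Analytic Hypotheses):** Over ZFC, analytic determinacy is equivalent to the existence of $x^\#$ for every real $x$ [7, 13]. For analytic hypotheses over $\omega^\omega$, the payoff in Fact 2.1 is analytic. So by Theorem 4.1, completeness for these problems is equivalent to the same large cardinal principle. For stable identification, Proposition 2.2 proves completeness outright.

We turn finally to characterizations. Let ⅁$\Sigma^0_m$ be the class of sets
$$\{e:\text{I has a winning strategy in }G(W_e)\},$$
where $W\subseteq\omega\times\omega^\omega$ is $\Sigma^0_m$. The class ⅁$\Sigma^0_1$ is $\Pi^1_1$ [16]. Each class in this sequence has a universal set, and by determinacy the complement of that set belongs to the next class. So the sequence is strictly increasing.

**Corollary 6.3, The Exact Complexity of Solvability:** Under many-one reductions:

(a) For $n\ge2$, the set of indices of $\Pi^0_n$ relations that are unstably identifiable over $\omega^\omega$ is complete for ⅁$\Sigma^0_{n+1}$.

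(b) For $n\ge3$, the corresponding set for $\Sigma^0_n$ relations is complete for ⅁$\Sigma^0_{n+2}$.

*Proof:* The game of Fact 2.1 gives the upper bounds. For hardness in (a), use Theorem 5.1 when $n=2$, and Theorem 4.1 with $\Gamma^0_{n-1}\subseteq\Pi^0_n$ when $n\ge3$. For (b), use Theorem 4.1 with $\Gamma^0_n=\Sigma^0_n$. ■

In particular, no $\Sigma^1_1$ or $\Pi^1_1$ condition characterizes unstable identifiability, even for $\Pi^0_2$ relations. This excludes any analogue of Proposition 2.2 in which failure is witnessed by a countable configuration of presentations with an arithmetical property.

One case of Corollary 6.2 is left open. In Theorem 5.1 we did not recover a strategy from a scientist, but appealed to $\Sigma^B_3$ determinacy.

**Question 6.4:** Over arithmetical comprehension, does completeness for $\Pi^B_2$ hypotheses over $\omega^\omega$ imply $\Sigma^B_3$ determinacy?

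## 7. Conclusion

Without background knowledge, a stable identification problem reduces to a question about closed covers, however complicated its hypotheses are. This reduction fails when hypotheses overlap and stability is dropped. At the arithmetical levels treated above, the bound obtained by writing out the definition of success is then exact. The completeness of diagonalization becomes the Axiom of Determinacy, and over arbitrary sets of data presentations a single elementary task already has that strength.
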